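# Optimal Local Regret for Model-based Nonlinear Bandit: Exaggerate the Labels, Climb the Median

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the cost of reaching an $\epsilon$-approximate local maximum in a deterministic nonlinear bandit with a known model class. When the sequential Rademacher complexity is $\widetilde O(\sqrt{RT})$, the ViOlin algorithm of Dong, Yang and Ma has local regret $\widetilde O(R^{1/4}T^{3/4}\epsilon^{-2})$ and sample complexity $\widetilde O(R\epsilon^{-8})$. Under the same assumptions, we reduce both to $\widetilde O(R\epsilon^{-2})$, with no dependence on $T$, and prove that this rate is optimal up to logarithmic factors. For a finite class $\Theta$, a second algorithm achieves $O(\log|\Theta|)$ regardless of the horizon, accuracy, dimension and smoothness constants, again with a matching lower bound. For Lipschitz classes with $k$ parameters and $d$-dimensional actions, it needs $O(k\log(d/\epsilon))$ samples. The same ideas improve the local regret bounds for model-based reinforcement learning.

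## 1 Introduction

Model-based methods in deep reinforcement learning (RL) fit a nonlinear model of the environment and then optimize against it. Global guarantees for them are out of reach in general, since even a bandit whose reward is a single ReLU unit can require exponentially many samples. Dong, Yang and Ma (2021), henceforth DYM, proved this and proposed to compete with approximate *local* maxima instead.

Their main theorem bounds the local regret of their algorithm, ViOlin, by $O(\sqrt{T\mathfrak R_T}/\epsilon^2)$. Here $\mathfrak R_T$ is the sequential Rademacher complexity of a loss that measures errors in the reward, its gradient and its Hessian. In the typical case $\mathfrak R_T=\widetilde O(\sqrt{RT})$, the regret grows as $T^{3/4}$ and the sample complexity is $\widetilde O(R\epsilon^{-8})$. DYM left the optimal rate open. We know of no later improvement, and a recent adaptation to discrete actions (Tang et al., 2026) has the same rate. We therefore ask:

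> What is the optimal local regret in terms of the complexity of the model class?

Our main result answers this question with DYM's assumptions, feedback and complexity measure.

**Theorem 1.1 (Informal version of Theorems 3.1 and 5.1).** *There is an algorithm with local regret $O(\mathfrak R_T/\epsilon)$. If $\mathfrak R_T=\widetilde O(\sqrt{RT})$, its sample complexity and its local regret at every horizon are $\widetilde O(R/\epsilon^2)$. Neither bound can be improved by more than logarithmic factors.*

For classes with small covers, the dependence on $\epsilon$ can be almost or entirely removed.

**Theorem 1.2 (Informal version of Theorems 3.2 and 5.2).** *If $N$ models cover the reward class to accuracy $\mathrm{poly}(\epsilon/d)$, then local regret and sample complexity $O(\log N)$ are achievable. No bound in terms of $N$ alone has smaller order.*

These theorems have the following consequences (see Section 3.1).

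1. **Finite classes.** Local regret falls from $O(\epsilon^{-2}T^{3/4}(\log|\Theta|)^{1/4})$ to $O(\log|\Theta|)$.
2. **Lipschitz classes with $k$ parameters.** Sample complexity falls from polynomial in $1/\epsilon$ to $O(k\log(d/\epsilon))$, without any concavity.
3. **Two-layer neural nets.** Local regret falls from $\widetilde O(\epsilon^{-2}T^{3/4})$ to $\widetilde O(\epsilon^{-2})$. For input-concave nets, global regret falls from $\widetilde O(T^{7/8})$ to $\widetilde O(\sqrt T)$.

For RL, we replace $\sqrt{T\mathfrak R_T}$ by $\mathfrak R_T$ in DYM's bound. We also give $T$-independent bounds for finite dynamics classes, and for deterministic policies with a fixed initial state.

**Ascent vs. refutation.** DYM show that the real reward increases in each round, up to the model error. The increase is about $\epsilon^2$, so their argument needs squared errors of order $\epsilon^4$. We do not track the reward. Instead, we show that any action that is not an approximate local maximum supplies evidence against the current models. Our first algorithm amplifies this evidence by training the online learner on deliberately shifted labels. Our second chooses actions at which the evidence removes a constant fraction of the models in expectation.

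**Organization.** Section 2 gives the setup. Sections 3 and 4 present the results for bandit and RL, and Section 5 the lower bounds. Appendices A–C contain the proofs, and Appendix D the helper lemmas.

## 2 Problem Setup and Preliminaries

Throughout, $c$ and $C$ denote positive absolute constants, and $\|\cdot\|$ is the Euclidean or spectral norm. All selections are assumed measurable.

### 2.1 Nonlinear Bandit Problem with Deterministic Reward

A model $\theta\in\Theta$ specifies a twice continuously differentiable reward $\eta_\theta:\mathbb R^d\to[0,1]$. The real reward is $\eta_\star=\eta_{\theta^\star}$ for an unknown $\theta^\star\in\Theta$. We use DYM's regularity assumption.

**Assumption 2.1.** *Every model satisfies $\|\nabla\eta_\theta\|\le\zeta_g$ and $\|\nabla^2\eta_\theta\|\le\zeta_h$ everywhere, and $\nabla^2\eta_\theta$ is $\zeta_3$-Lipschitz.*

**Approximate local maxima.** A point $a$ is an $(\epsilon_g,\epsilon_h)$-approximate local maximum of $f$ if $\|\nabla f(a)\|\le\epsilon_g$ and $\lambda_{\max}(\nabla^2f(a))\le\epsilon_h$. Every bounded $C^2$ function has one for all $\epsilon_g,\epsilon_h>0$: maximize $f(a)-\lambda\|a\|^2$ for small $\lambda>0$. Let $\mathfrak A$ be the set of these points for $\eta_\star$.

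When quoting rates in a single $\epsilon$, we take DYM's tolerances $(\epsilon,6\sqrt{\zeta_3\epsilon})$ and treat $\zeta_g,\zeta_h,\zeta_3$ as constants.

**Sample complexity and local regret.** For actions $a_1,a_2,\dots$, define the local regret and the number of bad rounds by

$$\mathrm{REG}(T)=\sum_{t=1}^T\Big(\inf_{a\in\mathfrak A}\eta_\star(a)-\eta_\star(a_t)\Big),\qquad M_T=\#\{t\le T:a_t\notin\mathfrak A\}.$$

Then $\mathrm{REG}(T)\le M_T$, and $\mathfrak A$ is reached by round $M_\infty+1$. A bound on $\mathbb E M_\infty$ therefore controls both the regret at every horizon and, by Markov's inequality, the sample complexity.

**Feedback.** A *probe* of $a$ in directions $\xi=(u,v)$ returns

$$\eta_\star(a),\qquad\langle\nabla\eta_\star(a),u\rangle,\qquad\langle\nabla^2\eta_\star(a)u,v\rangle.$$

DYM obtain these numbers from four infinitesimally close reward evaluations within one round. We keep this convention for Theorem 3.1 and allow probes in the lower bounds. Theorem 3.2 uses just one ordinary evaluation per round.

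### 2.2 Reinforcement Learning

An episode has $H$ steps. The initial distribution and the reward $r(s,a)\in[0,1]$ are known. The dynamics are deterministic, $s_{h+1}=f_{\theta^\star}(s_h,a_h)$, with $\theta^\star\in\Theta$.

Let $\eta_\theta(\psi)\in[0,H]$ be the expected return of the policy $\pi_\psi$, $\psi\in\mathbb R^d$, under $f_\theta$. The definitions above apply with $\psi$ in place of $a$, and $\mathrm{REG}(T)\le HM_T$.

### 2.3 Preliminary on Online Learning with Stochastic Input Components

Let $\kappa_1=2\zeta_g$ and $\kappa_2=640\sqrt2\,\zeta_h$. For an input $x=(a,a',u,v)$ and a label $y\in[0,1]^2\times\mathbb R^2$, DYM's loss is

$$\begin{aligned}\ell((x,y);\theta)={}&(\eta_\theta(a)-y_1)^2+(\eta_\theta(a')-y_2)^2+\min\{\kappa_1^2,(\langle\nabla\eta_\theta(a'),u\rangle-y_3)^2\}\\&+\min\{\kappa_2^2,(\langle\nabla^2\eta_\theta(a')u,v\rangle-y_4)^2\}.\end{aligned}$$

In step $t$, the learner announces a distribution $p_t$ on $\Theta$, and an adversary picks $(a_t,a_t')$. Independent $u_t,v_t\sim\mathcal N(0,I)$ are then drawn, after which the adversary picks $y_t$. Write $\ell_t=\ell((x_t,y_t);\cdot)$. The sequential Rademacher complexity is

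$$\mathfrak R_n=\sup\ \mathbb E\sup_{\theta\in\Theta}\sum_{t=1}^n\varepsilon_t\ell_t(\theta).$$

Here $\varepsilon_t$ is a uniform sign drawn after $y_t$. The outer supremum is over adversaries who see all signs and directions drawn so far. (DYM's notation leaves the dependence on the directions implicit.)

Under the usual minimax regularity conditions, Rakhlin, Sridharan and Tewari (2011) show that for each $n$ some learner guarantees, against every adversary,

$$\mathbb E\Big[\sum_{t=1}^n\mathbb E_{\theta\sim p_t}\ell_t(\theta)-\inf_{\theta\in\Theta}\sum_{t=1}^n\ell_t(\theta)\Big]\le2\mathfrak R_n.\tag{1}$$

Like DYM, we take such a learner as given.

## 3 Model-based Algorithms for Nonlinear Bandit

**What a virtual maximum certifies.** Suppose $a$ maximizes the virtual reward $\mathbb E_{\theta\sim p}\eta_\theta$. The virtual gradient at $a$ is zero, so a real gradient of norm $\epsilon$ is a prediction error of size $\epsilon$. The same reasoning applies to positive curvature. With true labels, however, this error may cost the learner only $\epsilon^2$, which leads to the rate $R/\epsilon^4$.

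**Our key idea: exaggerated labels.** Guarantee (1) holds for all labels, including false ones. If a prediction exceeds the truth by $D$ and we lower the label by $\delta$, its excess loss over the true model becomes $D^2+2\delta D$. A constant shift of the right sign thus makes the excess linear in the error.

To account for the clipping in $\ell$, we proceed as follows. Given $p$ and a probe of $a$ in directions $(u,v)$, we can compute for every $\theta$

$$D^1_\theta=\langle\nabla\eta_\theta(a)-\nabla\eta_\star(a),u\rangle,\qquad D^2_\theta=\langle(\nabla^2\eta_\theta(a)-\nabla^2\eta_\star(a))u,v\rangle.$$

Let $\mathrm{clip}_i$ be the projection onto $[-\kappa_i/2,\kappa_i/2]$. The *evidence* of the probe is $W=W_1+W_2$, where

$$W_i=\max\Big\{\mathbb E_{\theta\sim p}\min\{\kappa_i^2,(D^i_\theta)^2\},\ \ \kappa_i\big|\mathbb E_{\theta\sim p}\mathrm{clip}_i(D^i_\theta)\big|\Big\}.\tag{2}$$

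Set $\delta_i=0$ if the first entry attains the maximum. Otherwise set $\delta_i=\frac{\kappa_i}2\operatorname{sign}(\mathbb E_{\theta\sim p}\mathrm{clip}_i(D^i_\theta))$. The *exaggerated example* is

$$x=(a,a,u,v),\qquad y=\big(\eta_\star(a),\ \eta_\star(a),\ \langle\nabla\eta_\star(a),u\rangle-\delta_1,\ \langle\nabla^2\eta_\star(a)u,v\rangle-\delta_2\big).\tag{3}$$

To remove the dependence on $T$, the algorithm leaves an action only when the average evidence against it is large.

> **Algorithm 1: Virtual ascent with exaggerated labels** (parameters $n,\gamma$)
>
> Repeat the following *epoch* forever. Start a fresh learner with horizon $n$, and for stages $j=1,\dots,n$:
>
> 1. Obtain $p_j$ from the learner. Let $\bar a_j$ be an $(\epsilon_g/2,\epsilon_h/2)$-approximate local maximum of $\mathbb E_{\theta\sim p_j}\eta_\theta$.
> 2. *Test.* Probe $\bar a_j$ in fresh Gaussian directions, once per round, until the average evidence in this test is at least $\gamma/2$. The test may run forever.
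> 3. *Train.* Probe $\bar a_j$ once more in fresh directions, and give example (3) to the learner.

**Theorem 3.1.** *Let $\epsilon_g,\epsilon_h>0$, and define*

$$\gamma=\frac{\min(\kappa_1\epsilon_g,\kappa_2\epsilon_h)}{52},\qquad n_\star=\inf\{n\ge1:\mathfrak R_n\le\gamma n/8\}.$$

*Under the first two bounds of Assumption 2.1, Algorithm 1 with $n=\min(T,n_\star)$ satisfies*

$$\mathbb E\,\mathrm{REG}(T)\le\mathbb EM_T\le C\,\mathfrak R_{\min(T,n_\star)}/\gamma.$$

*If $n_\star<\infty$, then with $n=n_\star$ it satisfies $\mathbb EM_\infty\le Cn_\star$.*

At DYM's tolerances, $\gamma$ is of order $\epsilon$. Since $\mathfrak R_n$ is nondecreasing, our bound is $O(\mathfrak R_T/\epsilon)$. Since $\mathfrak R_T=O(T)$, this improves their Theorem 3.1 for every class by at least a factor of order $1/\epsilon$. It also needs no Lipschitz bound on the Hessian.

If $\mathfrak R_n\le\sqrt{Rn}$ for all $n$, then $\mathbb EM_\infty=O(1+R/\epsilon^2)$. If $\mathfrak R_n\le\sqrt{Rn\,\mathrm{polylog}(n)}$, as in their Theorem 3.2, we obtain $\widetilde O(R\epsilon^{-2})$ in place of $\widetilde O(R\epsilon^{-8})$.

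**Climbing the median.** A small fraction of the models can move the maximizer of a mean, so a bad round need not refute many of them. A median does not have this weakness. Define

$$\rho=\min\Big\{\frac{\epsilon_g}{2\zeta_h},\ \frac14\sqrt{\frac{\epsilon_g}{\zeta_3}},\ \frac{\epsilon_h}{17\zeta_3}\Big\},\qquad\beta=\zeta_3\rho^3,\qquad\lambda=\frac{\rho}{6d^{3/2}},\qquad\alpha=\frac{\beta}{2000d^3}.\tag{4}$$

> **Algorithm 2: Virtual ascent on the median** (input: a finite set $V_1=\Theta_0\subseteq\Theta$)
>
> For $t=1,2,\dots$:
>
> 1. Let $m_t(a)$ be the lower median of $(\eta_\theta(a))_{\theta\in V_t}$. Choose $\bar a_t$ with $m_t(\bar a_t)\ge\sup m_t-\beta$.
> 2. Draw independent uniform $u,v\in\{\pm1\}^d$. Play $a_t=\bar a_t+\lambda(u+v)/2$ and observe the reward $y_t$.
> 3. Set $V_{t+1}=\{\theta\in V_t:|\eta_\theta(a_t)-y_t|\le2\alpha\}$.

**Theorem 3.2.** *Suppose Assumption 2.1 holds and some model in $\Theta_0$ is uniformly within $\alpha$ of $\eta_\star$. Then, even if each observed reward is corrupted by up to $\alpha$, Algorithm 2 satisfies*

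$$\mathbb E\exp(M_\infty/288)\le|\Theta_0|.$$

*In particular, $\mathbb E\,\mathrm{REG}(T)\le288\ln|\Theta_0|$ for every $T$, and $M_\infty\le288\ln(|\Theta_0|/\delta)$ with probability at least $1-\delta$.*

### 3.1 Instantiations of Theorems 3.1 and 3.2

**Finite and parametric classes.** For finite $\Theta$, take $\Theta_0=\Theta$. If $\Theta$ lies in the unit ball of $\mathbb R^k$ and $\eta_\theta(a)$ is $L$-Lipschitz in $\theta$, take a maximal $(\alpha/L)$-separated subset. It has at most $(1+2L/\alpha)^k$ elements, so $\mathbb EM_\infty=O(k\log(2+Ld/\epsilon))$.

**Linear bandit with finite or sparse model class.** Let the models be unit vectors and the actions lie in the unit ball. Following DYM, use the surrogate $\langle\theta,a\rangle-\|a\|^2/2$. It can be evaluated by playing the projection of $a$ onto the ball.

Our bound on $M_\infty$ uses only that the rewards are bounded above, the two Hessian bounds, and the accuracy of the cover at the played actions. These actions have norm at most $3$, because $m_t(\bar a_t)\ge m_t(0)-\beta$. With $\epsilon_g=\epsilon_h=1/T$, every point of $\mathfrak A$ is within $1/T$ of $\theta^\star$.

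The standard regret is thus $O(1+\log|\Theta|)$ for finite classes and $O(s\log(dT))$ for $s$-sparse vectors. DYM's general theorem gives order $T^{15/16}$. Methods that exploit linearity also solve these two problems, as DYM note for the sparse case.

**Two-layer neural nets.** Let $\eta_\theta(a)=W^{(2)}\sigma(W^{(1)}a)-\|a\|^2/2$. Assume every row of the weight matrices has $\ell_1$ norm at most $1$, and that $\sigma$ and its first three derivatives are bounded by $1$. DYM show that $\mathfrak R_T\le\sqrt T\,\mathrm{polylog}(d,T)$ for actions with $\|a\|\le2$ (proof of their Theorem B.3).

Algorithm 1 stays in this ball when $\epsilon\le1$, since the network term has gradient norm at most $1$. Our proof uses the derivative bounds only at played actions, so $\mathbb EM_\infty=\widetilde O(\epsilon^{-2})$. If the real network is concave in $a$, every point of $\mathfrak A$ is $\epsilon^2/2$-optimal. Taking $\epsilon=T^{-1/4}$ then gives global regret $\widetilde O(\sqrt T)$.

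### 3.2 Proof Sketch for Theorems 3.1 and 3.2

Theorem 3.1 rests on two facts. The learner pays for the evidence, and the evidence is linear in the error of the virtual reward.

**Lemma 3.3.** *Example (3) satisfies $\mathbb E_{\theta\sim p}\ell((x,y);\theta)-\ell((x,y);\theta^\star)\ge W$.*

**Lemma 3.4.** *Fix $p$ and $a$. Let $\mu=\mathbb E_\xi W$ and $e=\mathbb E_{\theta\sim p}\eta_\theta-\eta_\star$. Then*

$$\kappa_1\|\nabla e(a)\|+\kappa_2\|\nabla^2e(a)\|\le26\mu,\qquad(\mathbb E_\xi W^2)^{1/2}\le44\mu.$$

A stage with a bad action therefore has $\mu\ge\gamma$, and its test ends after $O(1)$ rounds in expectation. By (1), the values of $\mu$ in an epoch sum to at most $2\mathfrak R_n$ in expectation. When $\mathfrak R_n\le\gamma n/8$, some test in the epoch runs forever with probability at least $1/2$.

Theorem 3.2 also rests on two facts. Call $\theta$ *faithful at $\bar a$* if $|\eta_\theta-\eta_\star|\le\beta$ on the ball of radius $\rho$ around $\bar a$.

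**Lemma 3.5.** *If $\bar a_t$ is not an $(\epsilon_g/2,\epsilon_h/2)$-approximate local maximum of $\eta_\star$, then at most half of $V_t$ is faithful at $\bar a_t$.*

**Lemma 3.6.** *If $\theta$ is not faithful at $\bar a_t$, then $|\eta_\theta(a_t)-\eta_\star(a_t)|>3\alpha$ with probability at least $1/144$.*

Each such round removes a $1/288$ fraction of the models in expectation. The full proofs are in Appendix B.

## 4 Model-based Reinforcement Learning

DYM's RL algorithm plays a maximizer $\psi_t$ of the mean virtual return. It trains the learner on

$$\ell^{dyn}(\tau;\theta)=\sum_h\|f_\theta(s_h,a_h)-s_{h+1}\|^2,$$

summed over one trajectory from $\psi_t$ and one from $\psi_{t-1}$. The learner has regret at most $2\mathfrak R^{dyn}_T$.

Under their Assumptions 4.1 and 4.2 (Lipschitz value functions and bounded score moments), the proof of their Lemma C.1 gives an explicit $c_1$ such that, for all $\theta$ and $\psi$,

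$$\|\nabla(\eta_\theta-\eta_\star)(\psi)\|^2+\|\nabla^2(\eta_\theta-\eta_\star)(\psi)\|^2\le c_1\,\mathbb E_{\tau\sim(\pi_\psi,f_{\theta^\star})}\ell^{dyn}(\tau;\theta).\tag{5}$$

They deduce local regret of order $\sqrt{T\mathfrak R_T^{dyn}}/\epsilon^2$. Counting bad rounds gives a better bound for the same algorithm.

**Theorem 4.1.** *If (5) holds, this algorithm satisfies $\mathbb EM_T\le8c_1\mathfrak R_T^{dyn}/\min(\epsilon_g,\epsilon_h)^2$. It suffices that $\psi_t$ be an $(\epsilon_g/2,\epsilon_h/2)$-approximate local maximum of the mean virtual return.*

For finite classes, the value functions need not be Lipschitz. We use only two of DYM's moment conditions.

**Theorem 4.2.** *Let $\Theta$ be finite. Suppose the returns are $C^2$ and may be differentiated twice under the integral. Suppose also that, for all $s$, $\psi$ and unit $v$,*

$$\mathbb E_{a\sim\pi_\psi(\cdot|s)}\langle\nabla_\psi\log\pi_\psi(a|s),v\rangle^4\le\chi_f,\qquad\mathbb E_{a\sim\pi_\psi(\cdot|s)}\|\nabla_\psi^2\log\pi_\psi(a|s)\,v\|^2\le\chi_h.$$

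*In each episode, play an $(\epsilon_g/2,\epsilon_h/2)$-approximate local maximum of the average return of the models consistent with all observed transitions. Then*

$$\mathbb EM_\infty\le\ln|\Theta|\cdot\max\bigg\{\Big(\frac{4H^2\chi_f^{1/4}}{\epsilon_g}\Big)^{4/3},\ \Big(\frac{4H^3(\chi_f^{1/2}+\chi_h^{1/2})}{\epsilon_h}\Big)^2\bigg\}.$$

For fixed $H,\chi_f,\chi_h$, this is $O(\epsilon^{-4/3}\log|\Theta|)$.

**Deterministic policies.** DYM exclude deterministic policies because the smoothness constants can be exponential in $H$, and they ask whether such policies can be handled. In Theorem 3.2 these constants affect only the covering radius. This answers their question when the initial state is fixed.

**Corollary 4.3.** *Let the states be Euclidean, the initial state fixed and the policies deterministic. Suppose the maps $(s,\psi)\mapsto(f_\theta(s,\pi_\psi(s)),\psi)$ and $(s,\psi)\mapsto r(s,\pi_\psi(s))$ have their first three derivatives bounded by $L\ge1$. Run Algorithm 2 on the returns with $\epsilon_g=\epsilon_h=\epsilon\le1/2$.*

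1. *If $\Theta$ is finite, then $\mathbb EM_\infty\le288\ln|\Theta|$.*
2. *If $\Theta$ lies in the unit ball of $\mathbb R^k$ and $f_\theta$ is $L$-Lipschitz in $\theta$, then $\mathbb EM_\infty=O(kH\log(2L)+k\log(d/\epsilon))$.*

## 5 Lower Bounds

Both lower bounds hold for rewards in $[0,1]$ that satisfy Assumption 2.1 on the whole action space with $\zeta_g=\zeta_h=\zeta_3=1$. They apply to randomized algorithms that make exact probes in directions of their choice.

**Optimality of $R/\epsilon^2$.** Local regret compares with the *worst* approximate local maximum. A hard instance must therefore make all of them good, although a bounded function tends to have flat regions and shallow saddles. We remove these with one auxiliary action coordinate.

**Theorem 5.1.** *For every $R\ge C$ there is $\epsilon_0>0$ with the following property. For all $\epsilon_g,\epsilon_h\in(0,\epsilon_0]$, there are a class with $\mathfrak R_n\le\sqrt{Rn}\log(en)$ for all $n$, and a prior on it, such that for every algorithm and every $T\le cR/\epsilon_g^2$,*

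$$\Pr(M_T=T)\ge3/4,\qquad\mathbb E\,\mathrm{REG}(T)\ge cT.$$

On such classes, Theorem 3.1 gives $O(R\epsilon^{-2}\log^2(R/\epsilon))$. The two theorems thus determine the minimax sample complexity, and the minimax value of $\sup_T\mathbb E\,\mathrm{REG}(T)$, up to a squared logarithm.

**Optimality of $\log|\Theta|$.** Theorem 3.2 is tight already in one dimension.

**Theorem 5.2.** *For every $k\ge12$ there are a class of $2^k$ rewards on $\mathbb R$ and $\epsilon_0>0$ with the following property. Under the uniform prior, for all $\epsilon_g,\epsilon_h\in(0,\epsilon_0]$, every algorithm and every $T\le k/12$,*

$$\Pr(M_T=T)\ge3/4,\qquad\mathbb E\,\mathrm{REG}(T)\ge T/4.$$

## 6 Additional Related Work

Global optimization over a known class has been studied through the haystack dimension (Amin, Kearns and Syed, 2011) and the decision-estimation coefficient (Foster et al., 2021). Brukhim et al. (2025) show limits on combinatorial characterizations of it. Its cost can be linear in $|\Theta|$, whereas Theorem 3.2 shows that the local problem always has logarithmic cost. For noiseless polynomial rewards, Huang et al. (2021) find a global maximum with a number of samples governed by the algebraic dimension of the class. Our results need no algebraic structure.

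Zeroth-order methods reduce their dependence on $d$ under sparse gradients (Cai et al., 2020) or decaying Hessian spectra (Yue et al., 2023). Without a model class, polynomial dependence on $1/\epsilon$ is unavoidable in high dimension (Carmon et al., 2020).

Several of our ingredients have precedents.

- The problem, the loss, the Gaussian probes and planning against an online learner are due to DYM.
- The observation that a model's optimum is stationary for the real system once their gradients agree underlies modifier adaptation (Marchetti, Chachuat and Bonvin, 2009).
- Extreme labels are used to linearize losses in online learning lower bounds (Rakhlin, Sridharan and Tewari, 2015). Relabeling is also used in agnostic boosting (Kalai and Kanade, 2009).
- Halving, and updating only after mistakes, are classical (Littlestone, 1988). So is testing a majority-vote hypothesis with queries (Hegedüs, 1995). Algorithm 2 is a real-valued relative of these methods.
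- Theorem 5.2 is a binary-search construction. See Chewi, Bubeck and Salim (2023) for related one-dimensional bounds.
- Lemma D.3 uses PAC-Bayesian chaining in the spirit of Audibert and Bousquet (2007).

## 7 Conclusion

In deterministic nonlinear bandits, local regret need not grow with the horizon. Its optimal order is $R/\epsilon^2$, up to logarithms, under a sequential Rademacher bound, and $\log|\Theta|$ for finite classes. Three questions remain.

1. Our guarantees, like DYM's, are statistical. For which classes can the learner or the median be implemented efficiently?
2. We have no matching lower bounds for RL. What are the optimal rates there?
3. Can Corollary 4.3 be extended to random initial states?

## A Missing Proofs in Section 5

### A.1 Proof of Theorem 5.1

The reward combines a known periodic landscape with an unknown tilt. The landscape confines approximate local maxima to the vicinity of a lattice of boxes, and the tilt is linear on each box.

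Let $\omega\ge1$ be a large number, to be set proportional to $\sqrt R$. Put $\sigma=1/\omega$, $\tau=\sigma/100$ and $K=1/128$. Choose a smooth convex $h$ with $h=0$ on $(-\infty,0]$ and $h'=1$ on $[\tau,\infty)$. For $t\ge0$, we have $t-\tau\le h(t)\le th'(t)\le t$. Define

$$b(z)=h(-\cos z)^2,\qquad r(z,w)=1+\tfrac12\sin z\cos w+K\sin^2w\in[\tfrac12,2],\qquad q=b\,r.$$

We represent $z$ modulo $2\pi$ in $[-\pi,\pi]$ and set $J=[-2\pi/3,2\pi/3]$. Subscripts $z$ and $w$ denote partial derivatives.

**Lemma A.1.** *The function $q$ has the following properties.*

1. *$q_z=0$ for $|z|\le\pi/2$, $zq_z\ge0$ on $J$, and $q\ge1/13$ outside $J$.*
2. *$|\partial_w^iq|\le b\le2q$ for $i=1,2,3$.*
3. *$Kb\le2^{13}q_z^2-q_{ww}+2\tau^2$.*

*Proof.* Write $t=-\cos z$ and evaluate $h,h'$ at $t$. Then

$$q_z=hA,\qquad A=2h'r\sin z-\tfrac12th\cos w.$$

For $|z|\le\pi/2$ we have $h=0$. On the rest of $J$ we have $0<t\le1/2$, so $\frac12th\le h'/8$, while $2r|\sin z|\ge\sqrt3/2$. Hence $zq_z\ge0$. Outside $J$ we have $h\ge0.4$, so $q\ge0.08$. This proves part 1. Part 2 follows from $|\partial_w^ir|\le1$.

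For part 3, note that $Kb+q_{ww}\le2b$. This settles the case $t\le\tau$, where $b\le\tau^2$. It also settles the case $|A|\ge1/64$, where $2^{13}q_z^2\ge2b$.

In the remaining case $h'=1$ and $|\sin z|\le1/64+1/2$. Thus $t\ge0.85$ and $th\ge1/2$, which gives

$$\sin z\cos w=\frac{A\cos w+\frac12th\cos^2w}{2r}\ge-\frac1{64}+\frac{\cos^2w}{16}.$$

Therefore $-r_{ww}=\frac12\sin z\cos w+2K-4K\cos^2w\ge K$, and so $-q_{ww}\ge Kb$. ∎

**The class.** Fix a smooth $2\pi$-periodic $\varphi$ with $|\varphi|\le3$ and $\varphi(z)=z$ on $J$. Fix a smooth nonincreasing $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Let

$$B=2^{13}(1+\|\varphi'\|_\infty),\qquad m=\Big\lfloor\Big(\frac{c_0\omega}{100\epsilon_g}\Big)^2\Big\rfloor,$$

where $c_0\in(0,1]$ is an absolute constant chosen in Step 1.

Actions are pairs $(x,w)\in\mathbb R^m\times\mathbb R$, and $\Theta=\{\theta\in\mathbb R^m:\|\theta\|\le\sqrt m\}$. Write $z_j=\omega x_j$, and let $\operatorname{avg}$ denote the average over $j\le m$. Define

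$$Q=\operatorname{avg}q(z_j,w)\in[0,2],\qquad P=\operatorname{avg}\theta_j\varphi(z_j)\in[-3,3],$$

$$F=-B\sqrt{Q+\sigma^2}+\chi(Q/\sigma^2)(P+3),\qquad\eta_\theta=\tfrac12+c_0F.$$

We choose $\epsilon_0$ last, as a function of $\omega$. In particular, $m$ may be assumed as large as needed in terms of $\omega$. We write $C_\omega$ for constants depending only on $\omega$.

**Step 1: smoothness.** Consider derivatives of order at most three. Those of $Q$ and $P$ that involve $x$ are diagonal tensors with entries at most $C_\omega(1+|\theta_j|)/m$ in absolute value. By the chain rule, those of $F$ and $\chi(Q/\sigma^2)$ that involve $x$ have Frobenius norm at most $C_\omega/\sqrt m\le1$.

The derivatives of these two functions in $w$ alone are bounded by an absolute constant. Indeed, $|\partial_w^iQ|\le2Q$, and $Q^i$ times the $i$-th derivative in $Q$ of $\sqrt{Q+\sigma^2}$ or $\chi(Q/\sigma^2)$ is bounded independently of $\sigma$.

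Also $|F|\le2B+6$. A small absolute $c_0$ therefore gives $\eta_\theta\in[0,1]$ and Assumption 2.1 with all constants equal to $1$.

**Step 2: complexity.** Put $\vartheta=\theta/\sqrt m$. The reward is a known function plus $\langle\vartheta,\Phi\rangle$, where

$$\Phi=c_0\chi(Q/\sigma^2)\Phi_0,\qquad\Phi_0=(\varphi(z_j))_{j\le m}/\sqrt m.$$

Where $Q>2\sigma^2$, the map $\Phi$ vanishes locally. Elsewhere, Lemma A.1(1) shows that at most a $26\sigma^2$ fraction of the $z_j$ lie outside $J$. Since $\varphi''=0$ on $J$, for Gaussian $u,v$ we get $\|\Phi_0\|\le3$ and

$$\mathbb E\|D\Phi_0[u]\|^2\le C\omega^2,\qquad\mathbb E\|D^2\Phi_0[u,v]\|^2=\omega^4\operatorname{avg}\varphi''(z_j)^2\le C\omega^2.$$

By the product rule and Step 1, each of the four predictions in $\ell_t$ is affine in $\vartheta$, with a coefficient vector $\phi_{t,i}$ satisfying $\mathbb E\|\phi_{t,i}\|^2\le C\omega^2$.

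Cap the first two terms of $\ell_t$ at $1$, which changes nothing on $\Theta$. Each term is then a bounded, $C$-Lipschitz function of its prediction for all $\vartheta\in\mathbb R^m$. Lemma D.3 with $L_t=C\sum_i\|\phi_{t,i}\|$ gives

$$\mathfrak R_n\le C'\omega\sqrt n\log(en)$$

for an absolute $C'$. Set $\omega=\sqrt R/C'$, so that $m\ge cR/\epsilon_g^2$.

**Step 3: every approximate local maximum is good.** Let $(x,w)\in\mathfrak A$ for the model $\theta$. Regard $F$ as a function of $(Q,P)$ and set

$$\Lambda=-\frac{\partial F}{\partial Q}\ge\frac B{2\sqrt{Q+\sigma^2}}\ge1.$$

We have $\partial F/\partial x_j=\omega G_j/m$, where

$$G_j=-\Lambda q_z(z_j,w)+\chi(Q/\sigma^2)\theta_j\varphi'(z_j).$$

The gradient condition and the choice of $m$ imply

$$(\operatorname{avg}G_j^2)^{1/2}\le1/100.\tag{6}$$

In the coordinate $w$, the gradient and Hessian conditions give

$$|Q_w|\le\epsilon_0/c_0,\qquad-\Lambda Q_{ww}\le\epsilon_0/c_0+C_\omega Q_w^2.$$

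Hence $-Q_{ww}\le\tau^2$ when $\epsilon_0$ is small. Averaging Lemma A.1(3) now yields

$$Q/256\le2^{13}\operatorname{avg}q_z^2+3\tau^2.$$

Suppose $Q\ge\sigma^2$. Then $3\tau^2\le Q/512$, so $\operatorname{avg}q_z^2\ge2^{-24}(Q+\sigma^2)$. It follows that $(\operatorname{avg}G_j^2)^{1/2}\ge2^{-13}B-\|\varphi'\|_\infty=1$, contradicting (6). Thus $Q<\sigma^2$ and $\chi(Q/\sigma^2)=1$.

Now let $z_j\in J$, so that $G_j=\theta_j-\Lambda q_z$. If $\operatorname{sign}(\theta_j)z_j\ge\pi/2$, then $\theta_j\varphi(z_j)\ge\frac\pi2|\theta_j|$. Otherwise $\theta_jq_z\le0$ by Lemma A.1(1), and so $|G_j|\ge|\theta_j|$. Since $3+\pi/2\le5$, every $j$ satisfies

$$\theta_j\varphi(z_j)\ge\tfrac\pi2|\theta_j|-5|G_j|-5|\theta_j|\mathbf 1[z_j\notin J].$$

Average this inequality, and use (6), Cauchy–Schwarz and $\operatorname{avg}\mathbf 1[z_j\notin J]\le13\sigma^2$. For $\omega$ above an absolute constant,

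$$F\ge3+\frac\pi2\frac{\|\theta\|_1}m-0.05-(5\sqrt{13}+\sqrt2B)\sigma\ge2.9+\frac\pi2\frac{\|\theta\|_1}m.\tag{7}$$

**Step 4: good actions are hard to find.** Draw $\theta$ uniformly from the sphere of radius $\sqrt m$, and condition on the algorithm's randomness. A probe reveals three known affine functions of $\theta$. Reveal $P$ at the played action as well.

After Gram–Schmidt and padding, $T$ rounds amount to $4T\le m$ adaptively chosen orthonormal measurements. Let $\Pi$ project onto their span. By rotational invariance, the answers have the same law as the first $4T$ coordinates of $\theta$. Thus $\mathbb E\|\Pi\theta\|^2=4T$.

Every played action has $F\le3+P\le3+3\|\Pi\theta\|/\sqrt m$. Consider the event

$$\mathcal E=\{\|\theta\|_1\ge3m/4\}\cap\{\|\Pi\theta\|\le\sqrt m/6\}.$$

As $m\to\infty$, $\|\theta\|_1/m\to\sqrt{2/\pi}>3/4$ in probability. The second condition fails with probability at most $144T/m$. Hence $\Pr(\mathcal E^c)\le c_0/8$ for large $m$ and $T\le cm$.

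On $\mathcal E$, all played actions have $F\le3.5$, whereas (7) gives $F\ge4$ on $\mathfrak A$. So $M_T=T$ and $\mathrm{REG}(T)\ge c_0T/2$ on this event. Since $\mathrm{REG}(T)\ge-T$ always, $\mathbb E\,\mathrm{REG}(T)\ge c_0T/4$. ∎

### A.2 Proof of Theorem 5.2

We work on $\mathbb R/\mathbb Z$. For binary strings $\nu$ of length at most $k$, choose nondegenerate closed intervals $I_\nu\subset(0,1)$. Require $I_{\nu0}$ and $I_{\nu1}$ to be disjoint and to lie in the interior of $I_\nu$. Choose smooth functions with values in $[0,1]$ as follows.

- The function $g$ equals $1$ on the convex hull of $I_0\cup I_1$. Its only other critical point is a nondegenerate minimum at $0$.
- For $|\nu|\ge2$, the function $g_\nu$ equals $1$ on $I_\nu$ and $0$ outside the grandparent interval of $I_\nu$. Its derivative is nonzero on the two open gaps between them.

For $\theta\in\{0,1\}^k$, let

$$\eta_\theta=\frac1{4k}\Big(g+\sum_{j=2}^kg_{\theta_{1:j}}\Big)+\frac34g_\theta.$$

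This function equals $1$ on $I_\theta$ and is at most $1/4$ outside $I_{\theta_{1:k-2}}$. At each point of $(0,1)\setminus I_\theta$, some summand has a nonzero derivative and none has a derivative of the opposite sign. So every point with $\eta_\theta'=0$ and $\eta_\theta''\le0$ lies in $I_\theta$.

Extend periodically and stretch the action axis until the first three derivatives are bounded by $1$. By compactness, there is $\epsilon_0>0$ such that $\eta_\theta>3/4$ on $\mathfrak A$ for every $\theta$.

Define the depth of an action as the largest $j$ for which it lies in $I_{\theta_{1:j}}$, or $0$ if there is none. A probe at depth $j$ depends only on the first $\min(j+2,k)$ bits of $\theta$. Reveal those bits, and let $N_t$ be the number revealed after $t$ rounds. The unrevealed bits remain uniform.

Intervals at the same level are disjoint, so the next depth is at least $N_t+i$ with conditional probability at most $2^{-i}$. Thus $\mathbb E[N_{t+1}-N_t]\le3$, and $\Pr(N_T=k)\le3T/k\le1/4$.

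If $N_T<k$, every reward received is at most $1/4$, so $M_T=T$. The expected reward in each round is therefore at most $1/2$, while the benchmark is at least $3/4$. ∎

## B Missing Proofs in Section 3

In B.1 and B.2 we treat $i=1,2$ separately and drop the index. We write $\phi(x)=\min(\kappa^2,x^2)$.

### B.1 Proof of Lemma 3.3

The first two terms of $\ell$ are nonnegative and vanish at $\theta^\star$. Each other term contributes the excess $\mathbb E_p\phi(D_\theta+\delta)-\delta^2$. For $\delta=0$, this is the first entry of (2).

For $\delta=\kappa/2$, we have pointwise

$$\phi(D+\kappa/2)-\kappa^2/4=\min\{3\kappa^2/4,\ D^2+\kappa D\}\ge\kappa\,\mathrm{clip}(D).$$

To check this, note first that $\kappa\,\mathrm{clip}(D)\le\kappa^2/2$. If $D\ge-\kappa/2$, then $\mathrm{clip}(D)\le D$. If $D<-\kappa/2$, then $D^2+\kappa D\ge-\kappa^2/4\ge\kappa\,\mathrm{clip}(D)$.

The case $\delta=-\kappa/2$ is symmetric. Averaging over $p$ gives the second entry of (2). ∎

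### B.2 Proof of Lemma 3.4

Let $D=\langle\Delta,u\rangle$ for a vector $\Delta$, or $D=\langle\Delta u,v\rangle$ for a matrix $\Delta$. Then

$$\mathbb ED^2=\|\Delta\|_F^2,\qquad\mathbb ED^4\le9\|\Delta\|_F^4,\qquad\mathbb E|D|\ge\|\Delta\|_F/3.\tag{8}$$

For matrices, the second bound follows from $\mathbb ED^4=3\mathbb E\|\Delta u\|^4$ and $\mathbb E\|\Delta u\|^4\le3\|\Delta\|_F^4$. The third follows from Hölder's inequality, $\mathbb ED^2\le(\mathbb E|D|)^{2/3}(\mathbb ED^4)^{1/3}$.

Let $\Delta_\theta$ be the gradient or Hessian error of $\theta$ at $a$. Assumption 2.1 gives $\|\Delta_\theta\|\le\kappa$. Define

$$S=\{\theta:\|\Delta_\theta\|_F\le\kappa\},\qquad V=\mathbb E_p\min(\kappa^2,\|\Delta_\theta\|_F^2),\qquad\nu=\|\mathbb E_p[\mathbf 1_S\Delta_\theta]\|_F.$$

*Bounding $V$.* For $t\in[0,1]$, we have $\phi(D)\ge\phi(tD)\ge t^2D^2-t^4D^4/(4\kappa^2)$. Choose $t$ so that $t^2\|\Delta_\theta\|_F^2=\frac29\min(\kappa^2,\|\Delta_\theta\|_F^2)$. By (8),

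$$\mathbb E_\xi\phi(D_\theta)\ge\tfrac19\min(\kappa^2,\|\Delta_\theta\|_F^2).$$

Hence $V\le9\mu$.

*Bounding $\nu$.* Put $X=\mathbb E_p[\mathbf 1_SD_\theta]$ and $U=\mathbb E_p[\mathbf 1_SD_\theta^2+\mathbf 1_{S^c}\kappa^2]$. By (8) and Minkowski's inequality, $\mathbb E_\xi U=V$ and $\|U\|_{L^2}\le3V$.

Since $|D-\mathrm{clip}(D)|\le D^2/(2\kappa)$ and $|\mathrm{clip}(D)|\le\kappa/2$,

$$|\kappa\,\mathbb E_p\mathrm{clip}(D_\theta)-\kappa X|\le U/2.\tag{9}$$

The variable $X$ has the form in (8) with $\Delta=\mathbb E_p[\mathbf 1_S\Delta_\theta]$. Therefore $\mu\ge\kappa\nu/3-V/2$, which gives $\kappa\nu\le16.5\mu$.

*Conclusion.* We obtain

$$\kappa\|\mathbb E_p\Delta_\theta\|\le\kappa\nu+\kappa^2p(S^c)\le\kappa\nu+V\le26\mu.$$

Moreover, (9) and $\mathbb E_p\phi(D_\theta)\le U$ give $W\le\kappa|X|+U$. Hence $\|W\|_{L^2}\le\kappa\nu+3V\le44\mu$. Adding the bounds for $i=1,2$ proves the lemma. ∎

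### B.3 Proof of Theorem 3.1

Consider one epoch, and draw its $n$ pairs of training directions in advance. Test probes never reach the learner. The training directions therefore determine $p_j$, $\bar a_j$ and the mean evidence $\mu_j$ for every $j\le n$, whether or not stage $j$ is reached.

The resulting examples form a valid adversary in Section 2.3. By Lemma 3.3 and (1),

$$\mathbb E\sum_{j=1}^n\mu_j\le2\mathfrak R_n.\tag{10}$$

Given the training directions, the evidence values in test $j$ are i.i.d. and nonnegative, with mean $\mu_j$.

*Bad rounds in an epoch.* Suppose $\bar a_j\notin\mathfrak A$. By the choice of $\bar a_j$, the virtual reward has gradient error at least $\epsilon_g/2$ or Hessian error at least $\epsilon_h/2$ at that point. Lemma 3.4 gives $\mu_j\ge\gamma$.

By Lemmas 3.4 and D.1, the test lasts more than $k$ rounds with probability at most $\exp(-k/(8\cdot44^2))$. The whole stage thus has expected length at most $C_0=2+8\cdot44^2$. By (10), the expected number of bad rounds in the epoch is at most

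$$C_0\sum_{j=1}^n\Pr(\mu_j\ge\gamma)\le2C_0\mathfrak R_n/\gamma.\tag{11}$$

If $n=T$, the first $T$ rounds all belong to the first epoch, and the theorem follows.

*Number of epochs.* Now let $n=n_\star$. An epoch ends only if all its tests end. By Lemma D.1, test $j$ ends with conditional probability at most $2\mu_j/\gamma$. The epoch therefore ends with probability at most

$$\mathbb E\min_j\frac{2\mu_j}\gamma\le\frac2{n\gamma}\,\mathbb E\sum_j\mu_j\le\frac{4\mathfrak R_n}{n\gamma}\le\frac12.$$

Epochs use independent randomness, so epoch $i$ is reached with probability at most $2^{1-i}$. Summing (11) over epochs gives $\mathbb EM_\infty\le4C_0\mathfrak R_{n_\star}/\gamma\le C_0n_\star/2$. ∎

### B.4 Proof of Lemma 3.5

Write $\bar a=\bar a_t$. We first find $b$ with $\|b-\bar a\|=\rho$ and $\eta_\star(b)\ge\eta_\star(\bar a)+4\beta$.

If $\|\nabla\eta_\star(\bar a)\|>\epsilon_g/2$, move along the gradient. By (4), the gain is at least

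$$\epsilon_g\rho/2-\zeta_h\rho^2/2\ge\epsilon_g\rho/4\ge4\beta.$$

Otherwise $\lambda_{\max}(\nabla^2\eta_\star(\bar a))>\epsilon_h/2$. Move along a top eigenvector, signed so that the linear term is nonnegative. The gain is at least $\epsilon_h\rho^2/4-\beta/6\ge4\beta$.

If more than half of $V_t$ were faithful, then $|m_t-\eta_\star|\le\beta$ at both $\bar a$ and $b$. This would give $m_t(b)\ge m_t(\bar a)+2\beta$, contradicting the choice of $\bar a$. ∎

### B.5 Proof of Lemma 3.6

Let $q(x)=q_0+\langle g,x\rangle+\frac12x^\top Ax$ be the second-order Taylor polynomial of $\eta_\theta-\eta_\star$ at $\bar a_t$. Its remainder is at most $\zeta_3\|x\|^3/3$. Since $\theta$ is not faithful, $|q(x_0)|\ge2\beta/3$ for some $\|x_0\|\le\rho$.

Let $Z=q(\lambda(u+v)/2)$ and $\nu^2=\mathbb EZ^2$. Expand $Z$ in the orthonormal monomials of the signs $(u,v)$. Keeping only the constant term, the linear terms and the terms $u_iv_j$ gives

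$$\nu^2\ge\Big(q_0+\frac{\lambda^2}4\operatorname{tr}A\Big)^2+\frac{\lambda^2}2\|g\|^2+\frac{\lambda^4}{16}\|A\|_F^2.$$

Thus $\|g\|\le\sqrt2\nu/\lambda$ and $\|A\|_F\le4\nu/\lambda^2$. Since $|\operatorname{tr}A|\le\sqrt d\|A\|_F$, we also have $|q_0|\le(1+\sqrt d)\nu$. Using $\rho/\lambda=6d^{3/2}$,

$$\frac{2\beta}3\le|q(x_0)|\le\nu\Big(1+\sqrt d+\frac{\sqrt2\rho}\lambda+\frac{2\rho^2}{\lambda^2}\Big)\le\frac{3\nu\rho^2}{\lambda^2}.$$

So $\nu\ge\frac29\zeta_3\rho\lambda^2$. By Lemma D.2, $|Z|\ge\frac19\zeta_3\rho\lambda^2$ with probability at least $1/144$.

The Taylor remainder at $a_t$ is at most $\frac13\zeta_3\lambda^3d^{3/2}=\frac1{18}\zeta_3\rho\lambda^2$. On the above event,

$$|\eta_\theta(a_t)-\eta_\star(a_t)|\ge\frac{\zeta_3\rho\lambda^2}{18}=\frac\beta{648d^3}>3\alpha.\qquad∎$$

### B.6 Proof of Theorem 3.2

The model within $\alpha$ of $\eta_\star$ is never removed, so $|V_t|\ge1$ for all $t$.

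Let $I_t$ indicate that $\bar a_t$ is not an $(\epsilon_g/2,\epsilon_h/2)$-approximate local maximum of $\eta_\star$. We have $\|a_t-\bar a_t\|\le\rho$, $\zeta_h\rho\le\epsilon_g/2$ and $\zeta_3\rho\le\epsilon_h/2$. Hence $I_t=0$ implies $a_t\in\mathfrak A$, and $M_\infty\le\sum_tI_t$.

A model that errs by more than $3\alpha$ at $a_t$ is removed, whatever the corruption. Lemmas 3.5 and 3.6 therefore give

$$\mathbb E\big[|V_{t+1}|\ \big|\ \text{history before }a_t\big]\le(1-I_t/288)|V_t|\le e^{-I_t/288}|V_t|.$$

Since $I_t$ is determined by that history, $|V_{t+1}|\exp(\sum_{s\le t}I_s/288)$ is a supermartingale that starts at $|\Theta_0|$. Monotone convergence gives $\mathbb E\exp(M_\infty/288)\le|\Theta_0|$. Jensen's and Markov's inequalities give the other two claims. ∎

## C Missing Proofs in Section 4

### C.1 Proof of Theorem 4.1

If $\psi_t\notin\mathfrak A$, the mean virtual return has gradient or Hessian error at least $\frac12\min(\epsilon_g,\epsilon_h)$ at $\psi_t$. By Jensen's inequality and (5), the learner's conditional expected loss in that round is at least $\min(\epsilon_g,\epsilon_h)^2/(4c_1)$.

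The true model has zero loss, so the learner's total expected loss is at most $2\mathfrak R_T^{dyn}$. Comparing these two bounds proves the theorem. ∎

### C.2 Proof of Theorem 4.2

Index trajectories by $(s_1,a_1,\dots,a_H)$. Let $E_\theta$ be the set of indices for which $\theta$ and $\theta^\star$ generate different state sequences. This set does not depend on $\psi$, and a real trajectory in $E_\theta$ eliminates $\theta$.

Let $G\in[0,H]$ be the return, $S=\sum_h\nabla\log\pi_\psi(a_h|s_h)$ and $S'=\sum_h\nabla^2\log\pi_\psi(a_h|s_h)$. Under either model,

$$\nabla\eta=\mathbb E[GS],\qquad\nabla^2\eta=\mathbb E[G(SS^\top+S')].$$

Outside $E_\theta$, the two models give the same density and the same $G,S,S'$. In particular, they assign the same probability $p_\theta$ to $E_\theta$.

For unit $v$, Minkowski's inequality gives $\|\langle S,v\rangle\|_{L^4}\le H\chi_f^{1/4}$ and $\|v^\top S'v\|_{L^2}\le H\chi_h^{1/2}$. Applying Hölder's inequality on $E_\theta$ under each model yields

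$$\|\nabla(\eta_\theta-\eta_\star)\|\le2H^2\chi_f^{1/4}p_\theta^{3/4},\qquad\|\nabla^2(\eta_\theta-\eta_\star)\|\le2H^3(\chi_f^{1/2}+\chi_h^{1/2})p_\theta^{1/2}.$$

Let $1/p_0$ be the maximum in the theorem. Average these bounds over the surviving models and use concavity. If $\psi_t\notin\mathfrak A$, the average of $p_\theta$ must be at least $p_0$.

A bad episode thus removes a $p_0$ fraction of the models in expectation, and $\theta^\star$ always survives. The supermartingale argument of B.6 gives $\mathbb EM_\infty\le\ln|\Theta|/p_0$. ∎

### C.3 Proof of Corollary 4.3

Each episode evaluates $\eta_\star(\psi)$ exactly, so this is a deterministic bandit. The bound on $M_\infty$ in Theorem 3.2 holds for any bounded range of rewards.

Suppose a map has $i$-th derivative bounded by $A^i$ for $i=1,2,3$. Composing it with one more step gives the bounds $LA$, $2LA^2$ and $5LA^3$, which are at most $(2LA)^i$ for $i=1,2,3$ respectively. By induction, Assumption 2.1 holds with all constants equal to $H(2L)^{3H}$. This proves part 1.

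The distances between the states under $\theta$ and $\theta'$ satisfy $e_1=0$ and $e_{h+1}\le Le_h+L\|\theta-\theta'\|$. So the return is $H(2L)^H$-Lipschitz in $\theta$. By (4), $\log(1/\alpha)=O(H\log(2L)+\log(d/\epsilon))$. The covering bound of Section 3.1 now proves part 2. ∎

## D Helper Lemmas

The first two lemmas are standard.

**Lemma D.1.** *Let $\overline W_k$ be the average of the first $k$ of a sequence of i.i.d. copies of $W\ge0$, and let $\mu=\mathbb EW$. Then $\Pr(\exists k:\overline W_k\ge t)\le\mu/t$ for $t>0$. If $\mu>0$, then*

$$\Pr(\overline W_k\le\mu/2)\le\exp\Big(-\frac{k\mu^2}{8\mathbb EW^2}\Big).$$

*Proof.* The first bound is Doob's inequality for the reverse martingale $\overline W_k$. The second is Chernoff's bound with $\mathbb Ee^{-sW}\le\exp(-s\mu+s^2\mathbb EW^2/2)$ and $s=\mu/(2\mathbb EW^2)$. ∎

**Lemma D.2.** *If $Z$ is a polynomial of degree at most two in independent uniform signs, then $\Pr(Z^2\ge\mathbb EZ^2/4)\ge1/144$.*

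*Proof.* Bonami's lemma (O'Donnell, 2014, Chapter 9) gives $\mathbb EZ^4\le81(\mathbb EZ^2)^2$. Apply the Paley–Zygmund inequality to $Z^2$. ∎

**Lemma D.3.** *Let $\ell_t:\mathbb R^m\to[0,\ell_{\max}]$ and $L_t\ge0$ be determined before the uniform sign $\varepsilon_t$ is drawn. Suppose that, for all $\vartheta$ and $s>0$,*

$$\mathbb E_{g\sim\mathcal N(0,I)}|\ell_t(\vartheta+sg)-\ell_t(\vartheta)|\le sL_t.$$

*Then, with $\bar L^2=\mathbb E\sum_{t\le n}L_t^2$,*

$$\mathbb E\sup_{\|\vartheta\|\le1}\sum_{t=1}^n\varepsilon_t\ell_t(\vartheta)\le\ell_{\max}\sqrt n+C\bar L\log(en).$$

*Proof.* Let $S_s$ denote convolution with $\mathcal N(0,s^2I)$. Consider $Y=\sum_t\varepsilon_ty_t$, where the function $y_t$ and a bound $b_t\ge\sup|y_t|$ are determined before $\varepsilon_t$.

For $\|\vartheta\|\le1$, the KL divergence from $\mathcal N(\vartheta,s^2I)$ to $\mathcal N(0,s^2I)$ is at most $1/(2s^2)$. The Donsker–Varadhan inequality gives, for $\lambda>0$,

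$$\lambda S_sY(\vartheta)-\frac{\lambda^2}2\sum_tb_t^2\le\frac1{2s^2}+\log\mathbb E_g\exp\Big(\lambda Y(sg)-\frac{\lambda^2}2\sum_tb_t^2\Big).$$

For each fixed $g$, the exponential has expectation at most $1$, because $\cosh x\le e^{x^2/2}$. Take the supremum over $\vartheta$, then expectations, and optimize $\lambda$. This yields

$$\mathbb E\sup_{\|\vartheta\|\le1}S_sY(\vartheta)\le\frac1s\Big(\mathbb E\sum_tb_t^2\Big)^{1/2}.\tag{12}$$

Now let $X=\sum_t\varepsilon_t\ell_t$, $k=\lceil\frac12\log_2n\rceil$ and $s_i=2^{-i}$. Since $S_{2s}=S_sS_{\sqrt3s}$,

$$X=(X-S_{s_k}X)+\sum_{i=1}^kS_{s_i}\big(X-S_{\sqrt3s_i}X\big)+S_1X.$$

The first term is at most $s_k\sum_tL_t$, whose expectation is at most $\bar L$. Each middle term contributes at most $\sqrt3\bar L$, by (12) with $b_t=\sqrt3s_iL_t$. The last term contributes at most $\ell_{\max}\sqrt n$, by (12) with $b_t=\ell_{\max}$. ∎
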